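\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{cite}
\usepackage[margin=1.0in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\wid}{wd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{The price of replacing a Lipschitz variable order by a fixed cone in descent methods for vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
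\maketitle

\begin{abstract}\noindent
We ask whether the descent directions of a vector problem with a variable order are those of a classical problem with new objectives and one fixed convex cone. We consider pointed, solid, closed convex cones that depend in a Lipschitz way on the objective value, which ranges over a compact subset of $\RR^m$. If the order is stably acyclic, for instance if its cones lie in a common closed pointed convex cone, the answer is yes. For each $\alpha\in[1/2,1)$ there are $O(m/(1-\alpha))$ new criteria of class $\mathcal C^{1,\alpha}$ that reproduce the exact and inexact projected gradient directions, and every efficient point of the new problem is both minimal and nondominated. For $m\ge3$ this number has the optimal order in the worst case. Moreover, for \emph{every} order with a flat facet whose normal field is $\mathcal C^2$ and not integrable, at least $1/(9(1-\alpha))$ criteria of class $\mathcal C^{1,\alpha}$ are needed just to reproduce the cones of descent directions, and neither a cone-convex map nor a map with Lipschitz Jacobian can do so. For stably acyclic orders with such a facet, and for fixed $m$ and $N\ge4(m+1)$, the least Lipschitz norm of the Jacobian with which $N$ criteria reach accuracy $\eta$ grows like $\eta^{-\Theta(1/N)}$ as $\eta\to0$.
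\end{abstract}

\section{Introduction}

In a variable order, the changes that make an outcome $y\in\RR^m$ worse form a cone $K(y)$ that moves with $y$. The idea goes back to Yu \cite{Yu}, and its theory and applications are collected in \cite{Eich}. Consumer theory provides a basic example \cite{John}. A consumer at $y$ judges a small change $d$ by the sign of $\ip{g(y)}{d}$, where the vector field $g$ records her rates of substitution. With several such fields, one obtains the polyhedral order
\begin{equation}\label{poly}
K(y)=\{d\in\RR^m:\ip{g_i(y)}{d}\ge0,\ i=1,\dots,p\}.
\end{equation}
If each $g_i$ is a positive multiple of a gradient $\nabla u_i$, then descent for \eqref{poly} is Pareto descent for $(u_1,\dots,u_p)$. For $m\ge3$, however, a vector field need not have this form, even locally. This is the classical integrability problem of utility theory \cite{Sam}.

Algorithms for a fixed cone have been carried over to variable orders one at a time. The steepest descent method of \cite{GS} was extended in \cite{BB14}, Newton's method in \cite{BBP}, and the inexact projected gradient method of Fukuda and Gra\~na Drummond \cite{FG} by Bello-Cruz and Bouza Allende \cite{BB}. The convergence theorems in \cite[Theorems 4.3 and 5.3]{BB} assume that the cones lie in a common pointed cone, that their generators are Lipschitz, and that the objective has a locally Lipschitz Jacobian. This raises the question of how far such problems really are from the classical ones. Can one find a map $\Phi\colon\RR^m\to\RR^N$ and a fixed convex cone $P\subset\RR^N$ so that descent for $F$ under $K$ is descent for $\Phi\circ F$ under $P$? We call such a pair a fixed-order model. A variable order need not be transitive, so one cannot expect to reproduce the domination relation itself. We ask instead for the same search directions and stationary points, and for a fixed order that contains the variable one.

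In this work we determine when such a model exists and what it costs. The cones depend on the objective value, they have Lipschitz generators, and the objective values lie in a compact set. The results are the following.
\begin{itemize}
\item[\bf(i)] A model with these properties exists if and only if the order is stably acyclic, which the common cone assumption guarantees. For each $\alpha\in[1/2,1)$ one can take $\Phi\in\mathcal C^{1,\alpha}$ and $N\le11(m+1)/(1-\alpha)$. No integrability is required. The methods of \cite{BB} and \cite{FG} then admit exactly the same directions at every point (Theorem \ref{exact} and Proposition \ref{transfer}).
\item[\bf(ii)] If $K$ has a flat facet with a nonintegrable $\mathcal C^2$ normal field, then every $\mathcal C^{1,\alpha}$ model with the right descent cones has $N\ge1/(9(1-\alpha))$. Its Jacobian is nowhere differentiable on an open set, and $\Phi$ is not $P$--convex (Theorem \ref{lower}). For every $m\ge3$, some Lipschitz order with a common cone requires $N\ge(m-2)/(7(1-\alpha))$ (Proposition \ref{factorm}).
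\item[\bf(iii)] Smooth models exist for stably acyclic orders if an error $\eta$ is allowed. With $O(mr)$ criteria, the Jacobian can have Lipschitz norm $O(r\eta^{-1/r})$ (Theorem \ref{approx}). If there is a facet as in (ii) and $\eta$ is small, then with $N$ criteria this norm is at least a constant times $N^{-6}\eta^{-1/(9N)}$ (Theorem \ref{lower}).
\end{itemize}
Thus, under these hypotheses, variable orders create no new descent directions among problems with H\"older Jacobians. They do create new ones among convex problems and among problems with Lipschitz Jacobians. This already happens for a linear problem with three objectives (Example \ref{simplicial}).

The closest earlier results that we know come from geometry. M\"uller and S\'anchez \cite{MS} deduced from Nash's theorem that a stably causal spacetime embeds conformally in a Minkowski space. In our language, this gives smooth models for smooth fields of elliptic cones; see Example \ref{BP}. Burago and Ivanov \cite{BI} embedded compact Finsler manifolds with smooth, strongly convex norms isometrically in finite-dimensional normed spaces. Our construction shares with that theorem the aim of realizing prescribed sets of covectors as gradients of a finite-dimensional family of functions. Both results concern curved cones or balls, and (ii) shows that smooth realizations can be impossible when flat facets are present. A gap between $\mathcal C^{1,\alpha}$ and $\mathcal C^{1,1}$ also appears in Balogh's study \cite{Balogh} of the set where one surface is tangent to a nonintegrable distribution. Here every point is a point of tangency for some member of a linear space of functions, and we estimate the dimension of that space. The main tool for this is an inequality for monotone relations along curves (Lemma \ref{curve}).

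The paper is arranged as follows. Section 2 defines fixed-order models and explains what they preserve. Section 3 constructs them, and Section 4 proves the lower bounds. Section 5 shows that orders depending on the decision variable behave differently. Examples and final remarks occupy Sections 6 and 7.

\section{Preliminaries}

We use the Euclidean inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$, and the operator norm for matrices. The closed ball is $\BB(x,r)$, the Hausdorff distance is ${\rm d}_H$, and $J_\Phi$ is the Jacobian of $\Phi$. A cone is \emph{proper} if it is closed, convex and pointed and has nonempty interior. The dual of a cone $P$ is $P^*$. A \emph{generator set} for a proper cone $P\subset\RR^N$ is a compact set $W$ of unit vectors such that $P=\{v:\ip{w}{v}\ge0\ \forall w\in W\}$. The complement of $P$ is then a union of open half-spaces, so the \emph{depth} of $v$ in $P$ satisfies
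\begin{equation}\label{depth}
\Delta(v,P):=\dist(v,\RR^N\setminus P)=\max\Big\{0,\min_{w\in W}\ip{w}{v}\Big\}.
\end{equation}

\noindent{\bf Standing assumption.} The set $Y\subset\RR^m$ is nonempty and compact, and $\Omega\supset Y$ is open. For $y\in\Omega$, the cone $K(y)\subset\RR^m$ is proper and has a generator set $G(y)$. There is $L_G>0$ such that ${\rm d}_H(G(y),G(z))\le L_G\|y-z\|$ for all $y,z\in\Omega$.

\medskip
Put $\sigma(y,d):=\min_{g\in G(y)}\ip{g}{d}$. Then $K(y)=\{d:\sigma(y,d)\ge0\}$ and
\begin{equation}\label{lip}
|\sigma(y,d)-\sigma(z,d')|\le\|d-d'\|+L_G\|y-z\|\,\|d\|.
\end{equation}
For $y,z\in Y$ we write $y\prec z$ if $y\ne z$ and $z-y\in K(y)\cup K(z)$.

Let $C\subset\RR^n$ be closed and convex, and let $F\colon\RR^n\to\RR^m$ be $\mathcal C^1$ with $F(C)\subset Y$. As in \cite[Section 5]{BB}, consider
\begin{equation}\label{prob}
K-\min F(x),\quad x\in C.
\end{equation}
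A point $x^*\in C$ is a \emph{minimizer} if no $x\in C$ satisfies $F(x^*)-F(x)\in K(F(x^*))\setminus\{0\}$. It is \emph{nondominated} if no $x\in C$ satisfies $F(x^*)-F(x)\in K(F(x))\setminus\{0\}$. For a fixed cone both notions reduce to efficiency. The point is \emph{stationary} if $J_F(x^*)v\notin-\inte K(F(x^*))$ for all $v\in C-x^*$. Given $\beta>0$, the projected gradient subproblem at $x\in C$ is
\begin{equation}\label{sub}
\min_{v\in C-x}\Big\{\frac{\|v\|^2}{2}+\beta\phi(x,v)\Big\},\qquad \phi(x,v):=\max_{g\in G(F(x))}\ip{g}{J_F(x)v}.
\end{equation}
For $\delta\in[0,1)$, a feasible $v$ is a \emph{$\delta$-approximate solution} if its value is at most $1-\delta$ times the optimal value. The inexact methods of \cite{BB,FG} perform an Armijo search along such a $v$.

\begin{definition}\label{model}
A model of dimension $N$ is a pair $(\Phi,P)$, where $\Phi\colon\RR^m\to\RR^N$ is $\mathcal C^1$ and $P\subset\RR^N$ is a proper cone. For the order $K$ on $Y$, the model is
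\begin{itemize}
\item[\bf(a)] directional if, for all $y\in Y$ and $d\in\RR^m$, $J_\Phi(y)d\in\inte P$ holds exactly when $d\in\inte K(y)$;
\item[\bf(b)] $\eta$-accurate if $|\Delta(J_\Phi(y)d,P)-\Delta(d,K(y))|\le\eta\|d\|$ for all $y\in Y$ and $d\in\RR^m$, and exact if this holds with $\eta=0$;
\item[\bf(c)] monotone if $y\prec z$ implies $\Phi(z)-\Phi(y)\in P\setminus\{0\}$.
\end{itemize}
The model is of class $\mathcal C^{1,\alpha}$ if $J_\Phi$ is $\alpha$-H\"older on $Y$. We write ${\rm Lip}(J_\Phi)$ for the Lipschitz norm of $J_\Phi$ on $Y$, that is, the sum of $\max_Y\|J_\Phi\|$ and the Lipschitz constant.
\end{definition}

Every exact model is directional. We will construct exact monotone models, while the lower bounds on their dimension will hold for all directional ones. The next proposition explains the definition.

\begin{proposition}\label{transfer}
Let $(\Phi,P)$ be an exact monotone model. Compare \eqref{prob} with the problem of minimizing $\Phi\circ F$ on $C$ under the fixed cone $P$, with any generator set for $P$.
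\begin{itemize}
\item[\bf(i)] For every $x\in C$, $\beta>0$ and $\delta\in[0,1)$, the two subproblems have the same solution, the same optimal value and the same $\delta$-approximate solutions.
\item[\bf(ii)] The two problems have the same stationary points. These are the points $x^*\in C$ such that, for some $w\in P^*\setminus\{0\}$, $\ip{w}{J_{\Phi\circ F}(x^*)v}\ge0$ for all $v\in C-x^*$.
\item[\bf(iii)] Every efficient point of the fixed-order problem is both a minimizer and a nondominated point of \eqref{prob}. This applies to every minimizer on $C$ of $\ip{w}{\Phi\circ F}$ with $w\in\inte P^*$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\tilde\phi$ be the function in \eqref{sub} for the fixed-order problem. By \eqref{depth}, exactness and the chain rule, $\min\{\phi,0\}=\min\{\tilde\phi,0\}$.

\noindent{\bf(i):} The vector $v=0$ is feasible and has value zero. If $v\neq0$ has nonpositive value in one subproblem, then $\phi(x,v)=\tilde\phi(x,v)<0$, so it has the same value in the other. All the objects in the statement are determined by these vectors and values.

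\noindent{\bf(ii):} Stationarity means that $\phi(x^*,\cdot)\ge0$ on $C-x^*$, and likewise for $\tilde\phi$. The second assertion follows by separating the convex set $J_{\Phi\circ F}(x^*)(C-x^*)$ from the open convex cone $-\inte P$.

\noindent{\bf(iii):} If $x^*$ fails either property, then $F(x)\prec F(x^*)$ for some $x\in C$. Hence $\Phi(F(x^*))-\Phi(F(x))\in P\setminus\{0\}$, and every $w\in\inte P^*$ is positive on this vector.
\end{proof}

A directional model preserves depths up to a constant factor.

\begin{lemma}\label{dir}
Let $(\Phi,P)$ be directional. For $y\in Y$, the matrix $J_\Phi(y)$ is injective and maps $K(y)$ into $P$. Moreover, there is $\mu\in(0,1]$ such that, with $\eta=0$,
\begin{equation}\label{mueta}
\mu\,\Delta(d,K(y))-\eta\|d\|\le\Delta(J_\Phi(y)d,P)\le\mu^{-1}\Delta(d,K(y))+\eta\|d\|\qquad(y\in Y,\ d\in\RR^m).
\end{equation}
\end{lemma}
\begin{proof}
The inclusion follows by taking closures. If $J_\Phi(y)d=0$ and $e\in\inte K(y)$, then $e+\RR d\subset K(y)$, so $d=0$ by pointedness.

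Both depths vanish when $d\notin\inte K(y)$. Otherwise, set $t:=\Delta(d,K(y))$. Some $d'\notin\inte K(y)$ has $\|d-d'\|=t$, and $J_\Phi(y)d'\notin\inte P$. Thus $\Delta(J_\Phi(y)d,P)\le\|J_\Phi(y)\|t$. For every unit vector $e$ we have $d-te\in K(y)$, which gives $\Delta(J_\Phi(y)d,P)\ge t\,\Delta(J_\Phi(y)e,P)$. It remains to note that $y\mapsto\max_{\|e\|=1}\Delta(J_\Phi(y)e,P)$ is continuous and positive on $Y$.
\end{proof}

A monotone model excludes cycles, and we need a stable form of this property. Let $Y_\varepsilon:=\{y:\dist(y,Y)<\varepsilon\}$, where $\varepsilon>0$ is so small that $Y_\varepsilon\subset\Omega$. For $y,z\in Y_\varepsilon$ write
\[
y\prec_\varepsilon z\quad\text{if}\quad\max\{\sigma(y,z-y),\sigma(z,z-y)\}>-\varepsilon\|z-y\|.
\]
We call $K$ \emph{stably acyclic} on $Y$ if $\prec_\varepsilon$ has no cycle for some $\varepsilon>0$. The following lemma is a version, for this relation, of the equivalence between stable causality and the existence of a smooth time function; see \cite{FS,BS,Ming}.

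\begin{lemma}\label{utility}
The following statements are equivalent.
\begin{itemize}
\item[\bf(i)] $K$ is stably acyclic on $Y$.
\item[\bf(ii)] There is $\tau\in\mathcal C^\infty(\RR^m)$ such that $\ip{\nabla\tau(y)}{d}\ge\|d\|$ for $y\in Y$, $d\in K(y)$, and $\tau(z)-\tau(y)\ge\|z-y\|$ for $y\prec z$.
\item[\bf(iii)] There is $\tau\in\mathcal C^1(\RR^m)$ such that $\ip{\nabla\tau(y)}{d}>0$ for $y\in Y$, $d\in K(y)\setminus\{0\}$, and $\tau(z)>\tau(y)$ for $y\prec z$.
\end{itemize}
They hold if $\bigcup_{y\in Y}K(y)$ is contained in a proper cone $\mathcal K$.
\end{lemma}
\begin{proof}
{\bf(i)$\Rightarrow$(ii):} Let $\prec_{2\varepsilon}$ be acyclic. We claim that the chains $y^0\prec_\varepsilon\dots\prec_\varepsilon y^k$ have bounded polygonal length. Suppose otherwise, and fix $\theta>0$. Steps have bounded length, so on a long chain we can mark many points separated along the chain by length at least $1$. Two marked points are within distance $\theta$. We obtain a chain $y^0,\dots,y^k$ of length $\ell\ge1$ with $\|y^k-y^0\|\le\theta$. Let $\ell_i$ be its length up to $y^i$, and replace $y^i$ by $y^i-(\ell_i/\ell)(y^k-y^0)$. The new polygon is closed. Each point has moved by at most $\theta$, and each step has changed by at most $\theta$ times its length. By \eqref{lip}, for small $\theta$ this is a cycle of $\prec_{2\varepsilon}$. The claim follows.

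For $z\in Y_\varepsilon$ let $T(z)\ge0$ be the supremum of the lengths of the $\prec_\varepsilon$-chains ending at $z$, including the one-point chain. Put $T=0$ elsewhere. Then $T$ is bounded, and it is lower semicontinuous because $\prec_\varepsilon$ is an open relation. Also $T(z)\ge T(y)+\|z-y\|$ when $y\prec_\varepsilon z$. Let $\tau$ be the convolution of $T$ with a smooth probability density supported in the ball of radius $\varepsilon/(2+2L_G)$ about $0$. For $x$ in that ball, $y\prec_{\varepsilon/2}z$ implies $y-x\prec_\varepsilon z-x$. Hence $\tau(z)-\tau(y)\ge\|z-y\|$ whenever $y\prec_{\varepsilon/2}z$. This gives the second inequality in (ii). The first follows by taking $z=y+td$ and $t\downarrow0$.

\noindent{\bf(ii)$\Rightarrow$(iii)} is immediate.

\noindent{\bf(iii)$\Rightarrow$(i):} If (i) fails, there are $y^k\prec_{1/k}z^k$ with $\tau(z^k)\le\tau(y^k)$ for all large $k$. We may assume that $y^k\to y\in Y$ and $z^k\to z\in Y$. If $y\ne z$, then $y\prec z$ and $\tau(z)\le\tau(y)$. If $y=z$, an accumulation point $d$ of $(z^k-y^k)/\|z^k-y^k\|$ lies in $K(y)$ and satisfies $\ip{\nabla\tau(y)}{d}\le0$. Both cases contradict (iii).

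Finally, if $\mathcal K$ exists, any linear function with gradient in $\inte\mathcal K^*$ satisfies (iii).
\end{proof}

\section{The Fixed-Order Model}

For each $y\in Y$ and $g\in G(y)$ we look for a function that has gradient $g$ at $y$ and increases with the order everywhere on $Y$. All these functions must belong to one finite-dimensional space. The linear function $\ip{g}{\cdot}$ fails to be increasing at $z$ by an amount of order $\|z-y\|$. We compensate for this error with the following one-dimensional objects.

\begin{definition}\label{kernel}
A kernel of rank $q$ and resolution $h\ge0$ is a function $\rho(s,t)=\ip{a(s)}{b(t)}$, with $a,b\colon\RR\to\RR^q$ continuous, such that
\[
\rho(s,s)=0\quad\text{and}\quad\rho(s,t)\ge\max\{|s-t|-h,0\}\qquad(s,t\in[0,1]).
\]
\end{definition}

We give two constructions. Both use the inequality $1-\cos x\ge x^2/3$ for $|x|\le1$.

\begin{lemma}\label{trig}
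Let $h\in(0,1)$, let $r\ge1$ be an integer, and put $\lambda:=h^{-1/r}$. There is a kernel of rank $2r+1$ and resolution $h$ with $b\in\mathcal C^\infty$, $\|a\|\le2\sqrt r$ and $\|b\|+\|b'\|\le8\lambda\sqrt r$.
\end{lemma}
\begin{proof}
Take $\rho(s,t):=3\sum_{j=0}^{r-1}\lambda^{1-j}\big(1-\cos(\lambda^j(t-s))\big)$. If $h<|t-s|\le1$, some $j\in\{0,\dots,r-1\}$ has $\lambda^{-1}<\lambda^j|t-s|\le1$. Its contribution is at least $\lambda^{1+j}|t-s|^2\ge|t-s|$, and all contributions are nonnegative. The factorization
\[
a(s)=\big(\sqrt r,(\cos\lambda^js,\sin\lambda^js)_j\big),\qquad
b(t)=3\Big(r^{-1/2}\sum_j\lambda^{1-j},\big(-\lambda^{1-j}\cos\lambda^jt,-\lambda^{1-j}\sin\lambda^jt\big)_j\Big)
\]
satisfies the stated bounds.
\end{proof}

For resolution zero we use infinitely many frequencies. As in Assouad's embedding of snowflaked metrics \cite{Assouad}, distant frequencies share a coordinate. The resulting cross terms are corrected by a function of $s$ alone and a function of $t$ alone.

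\begin{lemma}\label{holder}
For every $\alpha\in[1/2,1)$ there is a kernel of resolution zero and rank at most $8/(1-\alpha)+4$ for which $b$ is $\alpha$-H\"older.
\end{lemma}
\begin{proof}
Put $\gamma:=(1-\alpha)/2$, $\kappa:=\alpha+\gamma=1-\gamma$ and $r:=\lfloor2/\gamma\rfloor+1$. Since $r\gamma>2$, we can fix $\lambda$ with $\lambda^\gamma\ge2$ and $16\lambda^{-r\gamma}\le\lambda^{-2}/6$. For integers $j,k\ge0$ let $e_j(t):=\exp({\rm i}\lambda^jt)$ and
\[
E_{jk}(s,t):=\begin{cases}(e_j(-t)-e_j(-s))\,e_k(t),&j\le k,\\ e_j(-s)\,(e_k(s)-e_k(t)),&j>k.\end{cases}
\]
Define, by an absolutely and uniformly convergent series,
\[
\rho_0(s,t):={\rm Re}\sum_{j\equiv k\ ({\rm mod}\ r)}\lambda^{-j\gamma-k\alpha}E_{jk}(s,t).
\]
Clearly $\rho_0(s,s)=0$. Expanding the products gives
\[
\rho_0(s,t)=f_1(t)+f_2(s)-{\rm Re}\sum_{l=0}^{r-1}\Big(\sum_{j\equiv l}\lambda^{-j\gamma}e_j(-s)\Big)\Big(\sum_{k\equiv l}\lambda^{-k\alpha}e_k(t)\Big),
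\]
where $f_2$ is continuous and $f_1(t)=\sum_{j\le k,\,j\equiv k}\lambda^{-j\gamma-k\alpha}\cos((\lambda^k-\lambda^j)t)$. This is a real factorization of rank $2r+2\le8/(1-\alpha)+4$. The increment between $t$ and $t'$ of each factor depending on $t$ is at most a constant times $\sum_k\lambda^{-k\alpha}\min\{2,\lambda^k|t-t'|\}$, which is $O(|t-t'|^\alpha)$.

Let $0<|t-s|\le1$, and choose $n\ge0$ with $\lambda^{-n-1}<|t-s|\le\lambda^{-n}$. The terms with $j=k$ are $\lambda^{-j\kappa}(1-\cos(\lambda^j(t-s)))$. They are nonnegative, and the one with $j=n$ is at least $\lambda^{-n\kappa-2}/3$. For each $i\ge0$ and $l\ge1$ there are two terms with $\min\{j,k\}=i$ and $|j-k|=lr$. Since $\alpha\ge\gamma$, each has modulus at most $\lambda^{-i\kappa-lr\gamma}\min\{2,\lambda^{i-n}\}$. Using $\lambda^\kappa\ge\lambda^{1-\kappa}\ge2$, their total is at most
\[
4\lambda^{-r\gamma}\Big(\sum_{i\le n}\lambda^{-i\kappa+i-n}+2\sum_{i>n}\lambda^{-i\kappa}\Big)\le16\lambda^{-r\gamma-n\kappa}\le\frac{\lambda^{-n\kappa-2}}{6}.
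\]
Hence $\rho:=6\lambda^2\rho_0$ satisfies $\rho(s,t)\ge\lambda^{-n\kappa}\ge|t-s|$.
\end{proof}

Next we turn a kernel into a model. Each correction is a function of a single utility, so no integrability condition arises.

\begin{proposition}\label{build}
Let $K$ be stably acyclic on $Y$. There is $c_1\ge1$, depending only on $K$, $L_G$ and $Y$, such that every kernel of rank $q$ and resolution $h$ yields a model $(\Phi,P)$ with the following properties.
\begin{itemize}
\item[\bf(i)] Its dimension is at most $(m+1)(q+1)$, and it is $c_1h$-accurate.
\item[\bf(ii)] If $h=0$, it is monotone.
\item[\bf(iii)] If $b$ is $\alpha$-H\"older, it is of class $\mathcal C^{1,\alpha}$. If $b\in\mathcal C^\infty$, then $\Phi\in\mathcal C^\infty$ and
\[
{\rm Lip}(J_\Phi)\le c_1\Big(1+\max_{[0,1]}\|a\|\Big)\Big(1+\max_{[0,1]}(\|b\|+\|b'\|)\Big).
\]
\end{itemize}
\end{proposition}
\begin{proof}
Take $\tau$ from Lemma \ref{utility}(ii). The functions $\tau_0:=2\tau$ and $\tau_i(y):=2\tau(y)+y_i$, $1\le i\le m$, satisfy the same inequalities, and $\tau_i-\tau_0$ is the $i$th coordinate. After scaling and adding constants we get smooth functions $t_0,\dots,t_m$ with $t_i(Y)\subset[0,1]$, and a constant $c_0>0$, such that
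\begin{align}
\ip{\nabla t_i(y)}{d}&\ge c_0\|d\|&&(y\in Y,\ d\in K(y)),\label{T1}\\
t_i(z)-t_i(y)&\ge c_0\|z-y\|&&(y\prec z),\label{T2}\\
\textstyle\sum_{i=0}^m|t_i(z)-t_i(y)|&\ge c_0\|z-y\|&&(y,z\in Y).\label{T3}
\end{align}
Put $\Lambda:=4L_G/c_0^2$ and $B(t):=\int_0^tb$. For $y\in Y$ and $g\in G(y)$ define
\[
\Phi_0(z):=\big(z,B(t_0(z)),\dots,B(t_m(z))\big),\qquad w(y,g):=\big(g,\Lambda a(t_0(y)),\dots,\Lambda a(t_m(y))\big).
\]
The function $u_{y,g}:=\ip{w(y,g)}{\Phi_0}$ has gradient
\begin{equation}\label{grad}
\nabla u_{y,g}(z)=g+\Lambda\sum_{i=0}^m\rho(t_i(y),t_i(z))\nabla t_i(z).
\end{equation}

The vectors $w(y,g)$ form a compact set. Let $R$ be twice their largest norm, and put
\[
W:=\Big\{\Big(w(y,g)/R,\sqrt{1-\|w(y,g)\|^2/R^2}\Big):y\in Y,\ g\in G(y)\Big\}\subset\RR^{(m+1)(q+1)}.
\]
Let $E$ be the span of $W$, identified isometrically with $\RR^N$. Let $\Phi$ be the orthogonal projection of $(R\Phi_0,0)$ onto $E$, and set $P:=\{v\in E:\ip{w}{v}\ge0\ \forall w\in W\}$. This cone is pointed because $W$ spans $E$. Its interior contains the projection of the last coordinate vector. Thus $P$ is proper, $W$ is a generator set, and the functions $\ip{w}{\Phi}$, $w\in W$, are exactly the $u_{y,g}$.

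\noindent{\bf(i):} Fix $z\in Y$ and let $\tilde\sigma(z,d):=\min_{y,g}\ip{\nabla u_{y,g}(z)}{d}$. Taking $y=z$ in \eqref{grad} shows that $\tilde\sigma(z,d)\le\sigma(z,d)$ for every $d$. So both depths vanish if $d\notin K(z)$. If $d\in K(z)$, then \eqref{lip}, \eqref{T1}, \eqref{T3} and Definition \ref{kernel} give
\begin{align*}
\ip{\nabla u_{y,g}(z)}{d}&\ge\sigma(z,d)-L_G\|z-y\|\,\|d\|+\Lambda c_0\|d\|\big(c_0\|z-y\|-(m+1)h\big)\\
&\ge\sigma(z,d)-\Lambda c_0(m+1)h\|d\|.
\end{align*}
The accuracy now follows from \eqref{depth}.

\noindent{\bf(ii):} For an interval $I$ with an endpoint $t^*$, and any $s\in\RR$, we have
\begin{equation}\label{avg}
\int_I|t-s|\,dt\ge\tfrac13|I|\,|t^*-s|.
\end{equation}
Indeed, the mean of $|t-s|$ over $I$ is at least $|I|/4$ and at least the distance from $s$ to the midpoint of $I$.

Let $z\prec z'$. Then $d:=z'-z\in K(z^*)$ for some $z^*\in\{z,z'\}$. Fix $y$ and $g$, and put
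\[
S:=\sum_{i=0}^m\int_{t_i(z)}^{t_i(z')}\rho(t_i(y),t)\,dt.
\]
By \eqref{T2}, $S>0$. By \eqref{T2}, \eqref{T3} and \eqref{avg} with $t^*=t_i(z^*)$, we also have $S\ge c_0^2\|d\|\,\|z^*-y\|/3$. Therefore
\[
u_{y,g}(z')-u_{y,g}(z)=\ip{g}{d}+\Lambda S\ge-L_G\|z^*-y\|\,\|d\|+\Lambda S\ge\Lambda S/4>0.
\]
Hence $\Phi(z')-\Phi(z)\in P\setminus\{0\}$.

\noindent{\bf(iii):} The blocks of $J_{\Phi_0}(z)$ are the identity and the matrices $b(t_i(z))\nabla t_i(z)^T$. The $t_i$ are fixed smooth functions, and $R$ is at most a constant times $1+\max_{[0,1]}\|a\|$.
\end{proof}

We can now state the two existence results.

\begin{theorem}\label{exact}
Under the standing assumption, the following statements are equivalent.
\begin{itemize}
\item[\bf(a)] $K$ is stably acyclic on $Y$.
\item[\bf(b)] $K$ has a monotone directional model on $Y$.
\item[\bf(c)] For every $\alpha\in[1/2,1)$, $K$ has a monotone exact model on $Y$ of class $\mathcal C^{1,\alpha}$ and dimension
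\[
N\le\frac{11(m+1)}{1-\alpha}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Lemma \ref{holder} and Proposition \ref{build} show that (a) implies (c), since $8/(1-\alpha)+5\le11/(1-\alpha)$. Exact models are directional, so (c) implies (b). If (b) holds, take $w\in\inte P^*$. By Lemma \ref{dir} and monotonicity, $\tau:=\ip{w}{\Phi}$ satisfies Lemma \ref{utility}(iii).
\end{proof}

\begin{theorem}\label{approx}
Under the standing assumption, let $K$ be stably acyclic on $Y$. There is $c_2>0$ such that, for every $\eta\in(0,1)$ and every integer $r\ge1$, $K$ has an $\eta$-accurate model on $Y$ with $\Phi\in\mathcal C^\infty$,
\[
N\le2(m+1)(r+1)\quad\text{and}\quad{\rm Lip}(J_\Phi)\le c_2\,r\,\eta^{-1/r}.
\]
\end{theorem}
\begin{proof}
Apply Proposition \ref{build} to the kernel of Lemma \ref{trig} with $h=\eta/c_1$. Here $\lambda\le c_1\eta^{-1/r}$.
\end{proof}

\section{Regularity Analysis of Fixed-Order Models}

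In this section we show that the loss of smoothness in Section 3 cannot be avoided. We begin with a statement of convex geometry. Think of $A$ as a curve on the boundary of a convex set, and of $w$ as an arbitrary choice of inner normals along it. If the curve bends by a definite amount on every short interval, it must be very rough, unless the dimension is large.

\begin{lemma}\label{curve}
Let $A\colon[0,1]\to\RR^N$ be continuous and let $w\colon[0,1]\to\BB(0,1)$ be any map. Let $h\in(0,1]$ and $L>0$. Suppose that
\begin{itemize}
\item[\bf(a)] $\ip{w(s)-w(t)}{A(s)-A(t)}\le0$ for all $s,t$;
\item[\bf(b)] $\|A(s)-A(t)\|\le L\max\{|s-t|,h\}$ for all $s,t$;
\item[\bf(c)] every closed interval $I\subset[0,1]$ with $|I|\ge h$ contains $s,t$ with $|\ip{w(s)-w(t)}{A(s)-A(t)}|\ge|I|$.
\end{itemize}
Then
\[
L\ge\frac{h^{-1/(9N)}}{75(N+1)^6}.
\]
\end{lemma}
\begin{proof}
For a convex body $V\subset\RR^N$ put $\wid(V,v):=\max_{p,p'\in V}\ip{p-p'}{v}$. We use two classical facts. First, if $V'\subset V$ are convex bodies and $v\ne0$, then
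\begin{equation}\label{slab}
\frac{\vol V'}{\vol V}\le N\,\frac{\wid(V',v)}{\wid(V,v)}.
\end{equation}
To see this, let $S$ be the largest area of a section of $V$ orthogonal to $v$, with $\|v\|=1$. Then $\vol V'\le S\wid(V',v)$, while two cones over that section give $\vol V\ge S\wid(V,v)/N$. Second, the centroid $\bar p$ of $V$ satisfies $\max_{p\in V}\ip{p-\bar p}{v}\ge\wid(V,v)/(N+1)$; see \cite{BF}.

Conditions (b) and (c) on $[0,1]$ give $L\ge1/2$. Set
\[
M:=6(N+1)^3,\qquad q:=\lfloor2M^3L\rfloor+1\le3M^3L,\qquad\theta:=\frac1{q^2L}<1.
\]
For a closed interval $I$, let $V_I$ be the sum of $\BB(0,\theta)$ and the closed convex hull of $w(I)$.

\smallskip
\noindent\emph{Claim.} If $\theta|I|\ge h$, there is a closed interval $I'\subset I$ with $|I'|=\theta|I|$ and $\vol V_{I'}\le(M/q)\vol V_I$.

\smallskip
Take $s,t\in I$ from (c). The continuous function $\ip{w(s)-w(t)}{A(\cdot)}$ has oscillation at least $|I|$ on $I$. So there are $t_1,\dots,t_q\in I$ at which its values differ pairwise by at least $|I|/q$. With $v_{ij}:=A(t_i)-A(t_j)$, this gives $\wid(V_I,v_{ij})\ge|I|/q$ for $i\ne j$.

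Choose closed intervals $I_i\subset I$ of length $\theta|I|$ with $t_i\in I_i$, and write $V_i:=V_{I_i}\subset V_I$. For $s'\in I_i$ and $t'\in I_j$, condition (b) shows that $v_{ij}$ is within $2L\theta|I|$ of $A(s')-A(t')$. By (a), $\ip{w(s')-w(t')}{v_{ij}}\le4L\theta|I|$. Also $\|v_{ij}\|\le L|I|$. Taking convex hulls and adding the two balls, we obtain
\begin{equation}\label{overlap}
\ip{p-p'}{v_{ij}}\le6L\theta|I|=\frac{6|I|}{q^2}\le\frac6q\wid(V_I,v_{ij})\qquad(p\in V_i,\ p'\in V_j,\ i\ne j).
\end{equation}

\noindent{\bf Case 1:} $\wid(V_i,v_{ij})\le6(N+1)^2\wid(V_I,v_{ij})/q$ for some $i\ne j$. Then \eqref{slab} proves the claim with $I'=I_i$.

\noindent{\bf Case 2:} There is no such pair. Let $V_i'$ be obtained by shrinking $V_i$ about its centroid by the factor $N/(N+1)$. This lowers the maximum of $\ip{\cdot}{v_{ij}}$ by at least $\wid(V_i,v_{ij})/(N+1)^2$. By \eqref{overlap}, $\ip{p-p'}{v_{ij}}<0$ for $p\in V_i'$ and $p'\in V_j$. Thus $V_1',\dots,V_q'$ are disjoint subsets of $V_I$. Since $\vol V_i'\ge\vol V_i/3$, some $V_i$ has volume at most $(3/q)\vol V_I$. This completes the proof of the claim.

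\smallskip
Suppose that $\theta^{3N}\ge h$. Starting from $[0,1]$, we can apply the claim $3N$ times. The first body lies in $\BB(0,2)$ and the last contains a ball of radius $\theta$. Hence $\theta^N\le2^N(M/q)^{3N}$, that is, $q\le2M^3L$. This contradicts the choice of $q$. Therefore $h>\theta^{3N}\ge(9M^6L^3)^{-3N}$, and the result follows because $9^{1/3}M^2\le75(N+1)^6$.
\end{proof}

A smooth nonvanishing field $g$ is locally a positive multiple of a gradient exactly when
\begin{equation}\label{frob}
\ip{J_g(y)e}{d}=\ip{J_g(y)d}{e}\qquad\text{for all }d,e\perp g(y)
\end{equation}
at every point. This is the theorem of Frobenius, and \eqref{frob} is the symmetry condition of consumer theory \cite{Sam}. We consider facets at which it fails.

\begin{definition}\label{twist}
The order $K$ has a twisted facet at $y^0\in\inte Y$ if there are an open neighborhood $U\subset Y$ of $y^0$, a $\mathcal C^2$ field of unit vectors $g$ on $U$, vectors $d^0,e^0\perp g(y^0)$ and a radius $r>0$ such that
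\[
K(y)\cap\BB(d^0,r)=\{d\in\BB(d^0,r):\ip{g(y)}{d}\ge0\}\qquad(y\in U)
\]
and $\kappa:=\ip{J_g(y^0)e^0}{d^0}-\ip{J_g(y^0)d^0}{e^0}\ne0$.
\end{definition}

By rescaling and changing the sign of $e^0$, we may assume that $\|d^0\|=1$, $r\le1$ and $\kappa>0$. Put
\[
X_\nu:=d^0-\ip{g}{d^0}g+\nu g,\qquad Z:=e^0-\ip{g}{e^0}g.
\]
The next lemma says that a curve whose velocity stays close to a twisted facet can be bent, with its endpoints fixed, so that its velocity lies deeper in the cone.

\begin{lemma}\label{bend}
Let $K$ have a twisted facet at $y^0$. There are $c,\ell,\nu_0\in(0,1]$ and open balls $U_0\subset U_1$ about $y^0$, with closures in $U$, such that the following holds for $\nu\in[0,\nu_0]$.
\begin{itemize}
\item[\bf(i)] For $y\in U_1$ we have $\|X_\nu(y)\|\le2$, $X_\nu(y)\in K(y)$ and $\Delta(X_\nu(y),K(y))=\nu$.
\item[\bf(ii)] Every solution of $\gamma'=X_\nu(\gamma)$ with $\gamma(0)\in U_0$ stays in $U_1$ on $[0,\ell]$. For $0\le a<b\le\ell$ there is a $\mathcal C^1$ curve $\xi\colon[a,b]\to U_1$ from $\gamma(a)$ to $\gamma(b)$ with $\|\xi'\|\le2$, $\xi'\in K(\xi)$ and
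\[
\Delta(\xi'(t),K(\xi(t)))\ge\nu+c\chi(t),\qquad\chi(t):=\frac{(t-a)(b-t)}{b-a}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Choose $U_1$ and $\nu_0$ so small that, on $U_1$ and for $\nu\in[0,\nu_0]$,
\[
|\ip{g}{d^0}|\le r/4,\qquad\|X_\nu-d^0\|\le r/8,\qquad\ip{J_gZ}{X_\nu}-\ip{J_gX_\nu}{Z}\ge\kappa/2.
\]
For $y\in U_1$ and $d\in\BB(d^0,r/4)$ we have $|\ip{g(y)}{d}|\le r/2$ and $\BB(d,3r/4)\subset\BB(d^0,r)$. Hence
\begin{equation}\label{facetdepth}
\ip{g(y)}{d}\ge0\quad\Longrightarrow\quad d\in K(y)\ \text{ and }\ \Delta(d,K(y))=\ip{g(y)}{d}.
\end{equation}
This proves (i), since $\ip{g}{X_\nu}=\nu$.

Choose $U_0$ and $\ell$ so that the curves $\gamma$ stay in the ball concentric with $U_1$ and of half its radius. For a small $s>0$, put $\xi:=\gamma+s\chi Z(\gamma)$. Then $\xi'=\gamma'+s\chi'Z+s\chi J_Z\gamma'$, where the fields are evaluated at $\gamma$. Since $0\le\chi\le1$ and $|\chi'|\le1$, we have $\xi-\gamma=O(s\chi)$ and $\xi'-\gamma'=O(s)$. The constants are independent of $a$, $b$, $\nu$ and $\gamma(0)$. The identity $\ip{g}{Z}\equiv0$ gives $\ip{g}{J_Z\gamma'}=-\ip{J_g\gamma'}{Z}$. Therefore
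\begin{align*}
\ip{g(\xi)}{\xi'}&=\ip{g(\gamma)}{\xi'}+\ip{g(\xi)-g(\gamma)}{\gamma'}+\ip{g(\xi)-g(\gamma)}{\xi'-\gamma'}\\
&=\nu+s\chi\big(\ip{J_gZ}{\gamma'}-\ip{J_g\gamma'}{Z}\big)+O(s^2\chi).
\end{align*}
Fix $s$ so small that $\xi$ stays in $U_1$, $\|\xi'-d^0\|\le r/4$, and the last expression is at least $\nu+s\kappa\chi/4$. Then (ii) follows from \eqref{facetdepth}, with $c:=\min\{1,s\kappa/4\}$.
\end{proof}

We now combine the two lemmas. The estimate is stated so that it covers directional and approximate models together.

\begin{proposition}\label{master}
Let $K$ have a twisted facet at a point of $\inte Y$, and let $\mu\in(0,1]$. There is $c_3>0$, depending only on $K$, $Y$ and $\mu$, with the following property. If $0<\eta\le c_3$ and a model of dimension $N$ satisfies \eqref{mueta} and
\[
\|J_\Phi(y)\|\le L,\qquad\|J_\Phi(y)-J_\Phi(z)\|\le L\max\{\|y-z\|,\eta\}\qquad(y,z\in Y),
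\]
then $L\ge c_3N^{-6}\eta^{-1/(9N)}$.
\end{proposition}
\begin{proof}
Use the notation of Lemma \ref{bend}. Put $\nu:=3\eta/\mu$ and $h:=60\eta/(c\mu^3\ell)\ge\eta$. For small $\eta$ we have $\nu\le\nu_0$ and $h\le1$. Let $\gamma$ be the integral curve of $X_\nu$ starting at $y^0$, and set
\[
A(t):=J_\Phi(\gamma(t))\gamma'(t),\qquad t\in[0,\ell].
\]
By \eqref{mueta}, $\eta\le\Delta(A(t),P)\le5\eta/\mu^2$. Let $W$ be a generator set for $P$, and let $w(t)$ minimize $\ip{\cdot}{A(t)}$ over $W$. By \eqref{depth},
\begin{equation}\label{minim}
\ip{w(t)}{A(t)}\le5\eta/\mu^2\quad\text{and}\quad\ip{w(s)-w(t)}{A(t)}\ge0\qquad(s,t\in[0,\ell]).
\end{equation}
Adding the second inequality to the one with $s$ and $t$ exchanged gives condition (a) of Lemma \ref{curve}.

Let $b-a\ge\ell h$ and take $\xi$ from Lemma \ref{bend}(ii). By \eqref{mueta}, $\Delta(J_\Phi(\xi)\xi',P)\ge\eta+\mu c\chi>0$. The two curves have the same endpoints, so every $w\in W$ satisfies
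\begin{equation}\label{gain}
\int_a^b\ip{w}{A(t)}\,dt=\int_a^b\ip{w}{J_\Phi(\xi(t))\xi'(t)}\,dt\ge\frac{\mu c(b-a)^2}{6}.
\end{equation}
In particular, $\ip{w(a)}{A(t)}\ge\mu c(b-a)/6$ for some $t\in[a,b]$. Together with \eqref{minim}, this gives
\[
\ip{w(a)-w(t)}{A(t)-A(a)}\ge\frac{\mu c(b-a)}{6}-\frac{5\eta}{\mu^2}\ge\frac{\mu c(b-a)}{12}.
\]
Thus the maps $t\mapsto12A(\ell t)/(\mu c\ell)$ and $t\mapsto w(\ell t)$ satisfy (a) and (c) of Lemma \ref{curve} on $[0,1]$. Since $\gamma'$ and $\gamma''$ are bounded independently of $\nu$, they satisfy (b) with a constant multiple of $L$. The constant depends only on $K$, $Y$ and $\mu$, and so does the ratio $h/\eta$. Lemma \ref{curve} gives the result.
\end{proof}

The following is the main result of this section. Recall that $\Phi$ is $P$--convex on a convex set if $\ip{w}{\Phi}$ is convex there for every $w\in P^*$.

\begin{theorem}\label{lower}
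Under the standing assumption, let $K$ have a twisted facet at $y^0\in\inte Y$.
\begin{itemize}
\item[\bf(i)] For $\alpha\in(0,1)$, every directional model of class $\mathcal C^{1,\alpha}$ has dimension
\[
N\ge\frac1{9(1-\alpha)}.
\]
\item[\bf(ii)] There is an open ball about $y^0$ on which the Jacobian of every directional model $(\Phi,P)$ is nowhere differentiable. In particular, on this ball $J_\Phi$ is not Lipschitz and $\Phi$ is not $P$--convex.
\item[\bf(iii)] There is $c_3>0$ such that, for $0<\eta\le c_3$, every $\eta$-accurate model of dimension $N$ satisfies
\[
{\rm Lip}(J_\Phi)\ge c_3N^{-6}\eta^{-1/(9N)}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
{\bf(i):} By Lemma \ref{dir}, \eqref{mueta} holds for some $\mu$ and all $\eta>0$. Let $H$ bound both the norm and the H\"older constant of $J_\Phi$ on $Y$. For $\eta\le1$, the regularity hypotheses of Proposition \ref{master} hold with $L=H\eta^{\alpha-1}$. Letting $\eta\downarrow0$ gives $1-\alpha\ge1/(9N)$.

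\noindent{\bf(ii):} Apply Lemma \ref{bend} with $\nu=0$ and fix $y\in U_0$. For $z\in U_1$, the vector $X_0(z)$ is on the boundary of $K(z)$, so $J_\Phi(z)X_0(z)$ is on the boundary of $P$. Choose a unit vector $w\in P^*$ orthogonal to $J_\Phi(y)X_0(y)$. The function $f(z):=\ip{w}{J_\Phi(z)X_0(z)}$ is nonnegative on $U_1$ and vanishes at $y$. If $J_\Phi$ were differentiable at $y$, we would have $f(z)=o(\|z-y\|)$. Along the integral curve $\gamma$ of $X_0$ from $y$, this gives $\int_0^bf(\gamma(t))\,dt=o(b^2)$. However, Lemma \ref{dir} gives $J_\Phi(\xi)\xi'\in P$ and $\Delta(J_\Phi(\xi)\xi',P)\ge\mu c\chi$. As in \eqref{gain}, the integral is then at least $\mu cb^2/6$, a contradiction.

Lipschitz maps are differentiable almost everywhere, and so are gradients of $\mathcal C^1$ convex functions \cite{Mignot}. Since $P^*$ spans $\RR^N$, the remaining assertions follow.

\noindent{\bf(iii):} Apply Proposition \ref{master} with $\mu=1$.
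\end{proof}

\begin{remark}
Suppose that $K$ is stably acyclic and has a twisted facet. For fixed $m$ and $N\ge4(m+1)$, Theorems \ref{approx} and \ref{lower}(iii) show that the best value of ${\rm Lip}(J_\Phi)$ in dimension at most $N$ grows like $\eta^{-\Theta(1/N)}$ as $\eta\to0$. The choice $r=\lceil\log(1/\eta)\rceil$ gives $N=O(m\log(1/\eta))$ and ${\rm Lip}(J_\Phi)=O(\log(1/\eta))$. Conversely, if ${\rm Lip}(J_\Phi)$ is bounded by a power of $\log(1/\eta)$, then $N$ is at least a constant times $\log(1/\eta)/\log\log(1/\eta)$.
\end{remark}

For smooth polyhedral orders we obtain a local dichotomy.

\begin{corollary}\label{dich}
Let the proper cones $K(y)$ be given on $\Omega$ by \eqref{poly}, where the $g_i$ are $\mathcal C^\infty$ unit fields and no inequality is redundant at any point. Let $y^0\in\Omega$, and let $Y$ be a sufficiently small closed ball about $y^0$.
\begin{itemize}
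\item[\bf(i)] If every $g_i$ satisfies \eqref{frob} throughout a neighborhood of $y^0$, then $K$ has a $\mathcal C^\infty$ directional model on $Y$ with $P=\RR^p_+$.
\item[\bf(ii)] Otherwise, for every $\alpha\in[1/2,1)$, the least dimension of a directional model of class $\mathcal C^{1,\alpha}$ on $Y$ lies between $1/(9(1-\alpha))$ and $11(m+1)/(1-\alpha)$.
\end{itemize}
\end{corollary}
\begin{proof}
{\bf(i):} The theorem of Frobenius gives smooth functions $u_i$ near $y^0$ whose gradients are positive multiples of the $g_i$. Extend them to $\RR^m$ with a cutoff, and take $\Phi=(u_1,\dots,u_p)$.

\noindent{\bf(ii):} On a small ball, a linear function with gradient in $\inte K(y^0)^*$ satisfies Lemma \ref{utility}(iii). So Theorem \ref{exact} gives the upper bound. By assumption, some $g_i$ violates \eqref{frob} at some $y\in\inte Y$. As the $i$th inequality is not redundant, the vectors $d\perp g_i(y)$ with $\ip{g_j(y)}{d}>0$ for all $j\ne i$ form a nonempty open subset of $g_i(y)^\perp$. They span this hyperplane, so one of them can serve as $d^0$ in Definition \ref{twist}. Theorem \ref{lower}(i) gives the lower bound.
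\end{proof}

Finally, we show that the factor $m$ in Theorem \ref{exact} is needed in the class of Lipschitz orders.

\begin{proposition}\label{factorm}
Let $m\ge3$ and $Y=\BB(0,1)\subset\RR^m$. There is an order satisfying the standing assumption, with all its cones in a common proper cone, such that for each $\alpha\in(0,1)$ every directional model of class $\mathcal C^{1,\alpha}$ has $N\ge(m-2)/(7(1-\alpha))$.
\end{proposition}
\begin{proof}
Put $k:=m-2$. A \emph{code} is a sequence $s=(s_j)_{j\ge1}$ in $\{0,2\}^k$. Define
\[
x_s:=\frac1{\sqrt k}\sum_j3^{-j}s_j,\qquad\xi_s:=\Big(x_s,\sqrt{1-\|x_s\|^2}\Big)\in\RR^{m-1},\qquad y_s:=\frac1{5k^{3/2}}\Big(\sum_j9^{-j}s_j,0,0\Big)\in Y.
\]
If $s$ and $s'$ first differ at position $j$, then $\|\xi_s-\xi_{s'}\|\ge3^{-j}/\sqrt k$, and
\begin{equation}\label{cantor}
\frac{9^{-j}}{5k^{3/2}}\le\|y_s-y_{s'}\|\le\frac{9^{-j}}{2k}\le\frac12\|\xi_s-\xi_{s'}\|^2=1-\ip{\xi_s}{\xi_{s'}}.
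\end{equation}
For $\|z\|<2$, let $D(z)\subset\RR^{m-1}$ be the convex hull of $\BB(0,1/2)$ and all the points $(1+\|z-y_s\|)\xi_s$. It is a compact subset of $\BB(0,4)$, and its support function $H_z(n)$ is $1$-Lipschitz in $z$ for each unit vector $n$. Let $K(z)$ be the cone generated by $\{1\}\times D(z)$. These cones are proper and lie in $\{(t,x):\|x\|\le4t\}$. Normalizing the vectors $(H_z(n),-n)$, $\|n\|=1$, gives Lipschitz generator sets.

Let $d_s:=(1,\xi_s)$. By \eqref{cantor}, $(1+\|y_s-y_{s'}\|)\ip{\xi_s}{\xi_{s'}}\le1$ for every $s'$, with equality for $s'=s$. So $d_s$ lies on the boundary of $K(y_s)$. For $z\in Y$, convexity shows that $D(z)$ contains the ball about $\xi_s$ of radius $\|z-y_s\|/6$. The vectors $(H_z(n),-n)$ have norm at most $5$, and hence $\Delta(d_s,K(z))\ge\|z-y_s\|/30$.

Let $(\Phi,P)$ be a directional model of class $\mathcal C^{1,\alpha}$. Choose a unit vector $w_s\in P^*$ orthogonal to $J_\Phi(y_s)d_s$. By Lemma \ref{dir}, $\ip{w_s}{J_\Phi(z)d_s}\ge\mu\|z-y_s\|/30$ on $Y$. For distinct codes, put $T:=J_\Phi(y_{s'})-J_\Phi(y_s)$. Then
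\[
\frac{\mu}{15}\|y_s-y_{s'}\|\le\ip{w_s}{Td_s}-\ip{w_{s'}}{Td_{s'}}\le\|T\|\big(\sqrt2\,\|w_s-w_{s'}\|+\|d_s-d_{s'}\|\big).
\]
Thus the distance between $(w_s,d_s)$ and $(w_{s'},d_{s'})$ is at least a constant times $\|y_s-y_{s'}\|^{1-\alpha}$. Take $2^{kj}$ codes with distinct initial segments of length $j$. By \eqref{cantor}, they give points in a fixed bounded subset of $\RR^{N+m}$ that are separated by a constant times $9^{-j(1-\alpha)}$. Comparing volumes and letting $j\to\infty$, we get
\[
(N+m)(1-\alpha)\ge k\,\frac{\log2}{\log9}\ge\frac{2k}{7}.
\]
Since $N\ge m$ by Lemma \ref{dir}, the result follows.
\end{proof}

\section{Orders That Depend on the Decision}

Two kinds of variable order are treated in parallel in \cite{BB}. In one the cone depends on $F(x)$, as above, and in the other it depends on $x$ itself. The second kind has no reduction in general, even with objectives that are merely $\mathcal C^1$.

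\begin{proposition}
Let $C=[0,1]^3$, $F(x)=(x_1,x_2)$ and $K(x)=\{d\in\RR^2:d_1\ge0,\ x_3d_1+d_2\ge0\}$. There is no $\mathcal C^1$ map $\tilde F\colon\RR^3\to\RR^N$ with a proper cone $P\subset\RR^N$ such that
\[
J_{\tilde F}(x)v\in\inte P\iff J_F(x)v\in\inte K(x)\qquad(x\in C,\ v\in\RR^3).
\]
\end{proposition}
\begin{proof}
Suppose that there is. The condition on the right does not involve $v_3$. As $P$ contains no line, $\partial\tilde F/\partial x_3=0$ on $C$. So $\tilde F$, and with it $J_{\tilde F}$, is independent of $x_3$ on $C$. But $K(x)$ depends on $x_3$.
\end{proof}

In this example the generators are Lipschitz, and the cones $K(x)$, $x\in C$, lie in the proper cone $\{d:d_1\ge0,\ d_1+d_2\ge0\}$. The obstruction is that the order changes along a fiber of $F$.

\section{Illustrative Examples}

The first example shows that the lower bounds apply to very simple data.

\begin{example}\label{simplicial}
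Let $C=Y=[0,1]^3$, $F(x)=x$ and
\[
K(y):=\{d\in\RR^3:d_1\ge0,\ d_2\ge0,\ y_1d_2+d_3\ge0\}.
\]
The rate of substitution between the second and third objectives depends on the first. On $Y$ all cones lie in $\{d:d_1\ge0,\ d_2\ge0,\ d_2+d_3\ge0\}$, and the problem satisfies the hypotheses of \cite[Theorem 5.3]{BB}. For $y\in\inte Y$ take
\[
g(y)=\frac{(0,y_1,1)}{\sqrt{1+y_1^2}},\qquad d^0=(1,1,-y_1),\qquad e^0=(1,0,0).
\]
Then $\kappa=(1+y_1^2)^{-1/2}\neq0$, so the third facet is twisted at every interior point.

By Theorem \ref{exact} and Proposition \ref{transfer}, for each $\alpha\in[1/2,1)$ a fixed-order problem on $C$ with at most $44/(1-\alpha)$ objectives of class $\mathcal C^{1,\alpha}$ has the same exact and inexact projected gradient directions. Since $F$ is the identity, every $\mathcal C^1$ fixed-order problem on $C$ with a proper cone and the same descent cones is a directional model. By Theorem \ref{lower}, such a problem is not cone-convex and does not have a Lipschitz Jacobian. If it is of class $\mathcal C^{1,\alpha}$, it has at least $1/(9(1-\alpha))$ objectives.
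\end{example}

The second example shows that the lower bounds need a hypothesis on the shape of the cones.

\begin{example}\label{BP}
Let $m\ge2$ and $K(y):=\{d:\|d\|\le\ip{l(y)}{d}\}$, where $l$ is $\mathcal C^\infty$ and $\|l\|>1$. Cones of this Bishop--Phelps form appear in \cite[Section 6]{BB}. They are the future cones of the Lorentzian metric $\|d\|^2-\ip{l(y)}{d}^2$. Suppose that $Y$ is connected and $K$ is stably acyclic on $Y$. The function $\tau$ of Lemma \ref{utility}(ii) is a time function on a connected neighborhood of $Y$, which is therefore stably causal. By \cite[Corollary 1.4]{MS}, this neighborhood has a smooth conformal embedding in a Minkowski space. After a cutoff, the embedding is a $\mathcal C^\infty$ directional model on $Y$ in which $P$ is a second-order cone. This holds whether or not $l$ is integrable.
\end{example}

\section{Final Remarks}

For stably acyclic Lipschitz orders that depend on the objective value, on compact sets, the directions of the inexact projected gradient method are those of a fixed-order problem. For $m\ge3$ and $\alpha\in[1/2,1)$, the worst-case number of $\mathcal C^{1,\alpha}$ criteria needed has order $m/(1-\alpha)$. One twisted facet is enough to force the growth in $1/(1-\alpha)$ and to rule out convex or twice differentiable models. For such orders, the convex theory and Newton-type methods cannot be obtained from their fixed-order versions by a change of objectives that preserves the descent cones.

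The reduction has limits. It preserves directions and stationary points, but the two Armijo searches may select different steps. The fixed order contains the variable one and may be larger, so the converse of Proposition \ref{transfer}(iii) is not asserted. Our results also do not address the convergence of the whole sequence of iterates, which was left open in \cite{BB}.

Two quantitative questions remain. The factor $m$ in Proposition \ref{factorm} comes from a nonsmooth order. For smooth polyhedral orders, Corollary \ref{dich} leaves a gap of order $m$, and it is natural to ask whether the right factor is given by the rank of the skew form in \eqref{frob}. It would also be of interest to find the best constant in the exponent of Lemma \ref{curve}.

\end{document}
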